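# Smoothness and modality under multiresolution constraints: the exact limits of compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

For observations $y_1,\dots,y_n$ at equally spaced points, let $\mathcal F(\gamma)$ be the set of vectors $f$ whose residuals satisfy

$$\Big|\sum_{i=j}^k (y_i-f_i)\Big|\le\gamma\sqrt{k-j+1},\qquad 1\le j\le k\le n. \tag{1}$$

We prove that for every data set and every $\varepsilon>0$ there is a single vector which

- satisfies (1) with $(1+\varepsilon)\gamma$ in place of $\gamma$,
- has no more local extreme values than any member of $\mathcal F(\gamma)$,
- is as smooth as any member of $\mathcal F(\gamma)$, up to a factor depending only on $\varepsilon$, in all discrete Sobolev norms $W^{m,p}$ (modulo constants) with integer $m$ and $m-1/p\le2$.

If two additional extreme values are allowed, the limit rises from $2$ to $3$. No fixed number of additional extreme values raises it further. Beyond these limits we find the exact worst-case order of the loss of smoothness. The result is false for $\varepsilon=0$.

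In Gaussian regression, consider estimators which, whatever the signal, overstate the modality only with polynomially small probability. On Hölder classes of order above $2$, their best uniform rate is $(\log n/n)^{2/5}$. Away from the boundary, on classes of order above $3$, it is $(\log n/n)^{3/7}$. Their mean squared error suffers no such saturation.

*Key words:* Nonparametric regression, modality, Sobolev norms, multiresolution criterion, minimax rates.

## 1 Smoothness, modality and adequacy

### 1.1 Introduction

Kovac (2007) asks three things of a regression fit. It should be adequate in the sense of (1), it should have as few local extreme values as possible, and it should be smooth. His procedure first finds a simple adequate step function and then smooths it under monotonicity constraints. It performs well in simulations, but there is no bound on the roughness of the result.

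It is not obvious that the three demands can be met together. The smoothest adequate vector may contain wiggles which the data do not require. The simplest adequate vector may have jumps and spikes. Vectors with at most a given number of extreme values do not form a convex set, so averaging the two does not help.

We determine when a single vector can do the work of both. The answer depends on the index $s=m-1/p$, where roughness is measured by the first $m$ derivatives in $L_p$.

| Additional extreme values allowed | Smoothness is kept up to a constant factor if and only if |
|---|---|
| 0 or 1 | $s\le2$ |
| any fixed number $\ge2$ | $s\le3$ |

The positive statements hold for all data once the threshold in (1) is raised by an arbitrarily small fixed percentage. The negative statements hold even if it is multiplied by an arbitrarily large constant. Two norms commonly used with (1), the supremum and the total variation of the second derivative, lie exactly at the first limit.

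The obstruction is elementary. For $w$ a small multiple of $n^{-1/7}$, the dip of $t^3-w^2t$ cannot be detected, so a simple fit must remove it. This changes the slope by about $w^2$. Adequacy allows such a change to persist only over a distance of order $w$, so the $m$-th derivative changes by about $w^{3-m}$. The parabola $(t-w)^2$ at the end of the interval gives $w^{2-m}$ in the same way. Most of the paper is devoted to proving that no data set does worse.

### 1.2 Previous work

The criterion (1) and the taut string method for controlling modality are studied by Davies and Kovac (2001); see also Dümbgen and Kovac (2009). The closest work to ours is that of Kovac (2007), Kovac and Meise (2006) and Davies, Kovac and Meise (2009). The last of these gives rates of convergence for the simplest members of $\mathcal F(\gamma)$ and, separately, for the smoothest. All three combine shape and smoothness computationally. To our knowledge, no bound was known on the smoothness lost by doing so.

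Donoho (1995) proved that soft wavelet thresholding is, with high probability and up to a constant, as smooth as the signal in a whole scale of norms. Grasmair, Li and Munk (2018) analyse the smoothest fit under multiresolution constraints. Neither method controls modality.

Mammen (1991) treats least squares estimation under piecewise shape restrictions. Riedel (1997) obtains optimal integrated squared error from a two-stage procedure which first estimates the shape. His analysis is asymptotic for a fixed signal with nondegenerate change points. One-sided inference about modality goes back to Donoho (1988), and the special role of shoulders in mode testing is studied by Cheng and Hall (1999).

In shape-preserving approximation (Beatson and Leviatan, 1983; Kopotun, Leviatan and Prymak, 2008), the function being approximated already has the required shape. Here one function supplies the shape and a different one supplies the smoothness.

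Several of our tools are borrowed. The bandwidth is in the spirit of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). The constrained functional of Section 2.4 is the total variation version of Kovac's. Whitney-type grids, variation diminishing interpolation and gluing by a regularised maximum are classical.

Section 2 contains the main theorem and the construction. Section 3 shows that the theorem is sharp, and Section 4 applies it to Gaussian regression. The proofs are collected in Section 5.

## 2 Smoothing without adding extreme values

### 2.1 The multiresolution criterion and the main theorem

Write

$$\|u\|_*=\max_{j\le k}\frac{|u_j+\dots+u_k|}{\sqrt{k-j+1}},$$

so that $\mathcal F(\gamma)=\{f:\|y-f\|_*\le\gamma\}$. The norms $\|\cdot\|_p$ are not normalised, and $\|u\|_*\le\|u\|_2$.

Let $\Delta f_i=f_{i+1}-f_i$. The *modality* $M(f)$ is the number of sign changes of $\Delta f$ after zeros are deleted. The *roughness*

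$$R_{m,p}(f)=\sum_{k=1}^m n^{k-1/p}\|\Delta^kf\|_p$$

is the discrete $W^{m,p}[0,1]$ norm modulo constants. Throughout, $s=m-1/p$.

**Theorem 1** *Fix an integer $r\ge4$, $\varepsilon\in(0,1)$ and $\kappa\in\{2,3\}$. There is a constant $C=C(r,\varepsilon)$ such that for all $n>r$, $y\in\mathbb R^n$, $\gamma>0$ and $g\in\mathcal F(\gamma)$ there is a vector $h$ with the following properties.*

*(i) $h\in\mathcal F((1+\varepsilon)\gamma)$.*

*(ii) $M(h)\le M(g)$ if $\kappa=2$, and $M(h)\le M(g)+2$ if $\kappa=3$.*

*(iii) For all $f\in\mathcal F(\gamma)$, $1\le m\le r$ and $1\le p\le\infty$,*

$$R_{m,p}(h)\le\begin{cases}C\,R_{m,p}(f)&\text{if }s\le\kappa,\\[2pt] C\,R_{m,p}(f)\,\big(\sqrt n\,R_{m,p}(f)/\gamma\big)^{\frac{s-\kappa}{\kappa+1/2}}&\text{if }s>\kappa.\end{cases}$$

*(iv) For all $f\in\mathcal F(\gamma)$ and every piecewise polynomial vector $q$ with $k$ pieces of degree less than $r$,*

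$$\|h-f\|_2^2\le C\log n\,\big(\|f-q\|_2^2+k\gamma^2\big).$$

*The vector $h$ is obtained from $y$, $\gamma$ and $g$ by solving $O(n^2)$ linear programs in $O(r)$ variables and $O_r(1/\varepsilon)$ convex quadratic programs, followed by explicit operations.*

Taking $g$ of minimal modality in $\mathcal F(\gamma)$ gives the first statement of the abstract. One may also take an adequate taut string for $g$, as Kovac does.

For the construction we scale so that $\gamma=1$. It suffices to obtain (i) with $1+C(r)\varepsilon$ and then rescale $\varepsilon$. Constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, now depend only on $r$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

We work with partial sums on the *nodes* $0,\dots,n$ and denote them by capitals: $U(x)=\sum_{i\le x}u_i$. Thus $\Delta U(x)=u_{x+1}$, and $M(U):=M(u)$ counts the sign changes of

$$\delta^2U(x)=U(x+1)-2U(x)+U(x-1).$$

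For an interval $B$ with integer end points and length $|B|$, put

$$[U]_B=\max_{a<b\text{ nodes of }B}\frac{|U(b)-U(a)|}{\sqrt{b-a}}.$$

The hypothesis on $g$ reads $[Y-G]_{[0,n]}\le1$. A bound on differences "on $B$" concerns the differences which involve only nodes of $B$.

### 2.2 A local bandwidth

Call $B=[a,b]\subset[0,n]$, $a<b$, *tame* if some polynomial $P$ of degree at most $r$ satisfies $[Y-P]_B\le1+\varepsilon$ and

$$\sum_{j\ge\nu}j|p_j|\le1+\frac1{10}\sum_{j<\nu}|p_j|,\qquad\text{where}\quad P''(a+|B|t)=|B|^{-3/2}\sum_{j\ge0}p_jt^j. \tag{2}$$

Here $\nu=1$ if $\kappa=2$ and $B$ contains $0$ or $n$, and $\nu=2$ otherwise. Condition (2) excludes the two obstructions of Section 1.1. For fixed signs of $p_0$ and $p_1$, tameness is a linear feasibility problem. An interval which is not tame is *wild*.

Let $\rho(x)$ be the length of the shortest interval containing both the node $x$ and a wild interval. If there is no wild interval, put $\rho=n$. Then $1\le\rho\le n$ and $|\rho(x)-\rho(x')|\le|x-x'|$.

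Let $B_x\supset N_x\supset N_x'$ be the intervals spanned by the nodes within distance $\rho(x)/3$, $\rho(x)/8$ and $\rho(x)/16$ of $x$. On $B_x$ we have $\rho\asymp\rho(x)$. In local estimates $\rho$ stands for $\rho(x)$.

If $\rho(x)\ge100r$, then $B_x$ is tame and $|B_x|\asymp\rho$. Choose a polynomial $P_x$ which shows this, with $P_x(x)=G(x)$. Then $[G-P_x]_{B_x}\le3$. Put

$$A(x)=\rho(x)^{3/2}\max_{B_x}|P_x''|,\qquad S(x)=\min\{\rho(x),1+A(x)\}.$$

If $\rho(x)<100r$, put $S(x)=1$. A large value of $S$ indicates a trend far above the noise level.

**Lemma 1** *(i) $S(x')\asymp S(x)$ whenever $|x'-x|\le\max(1,\rho(x)/8)$.*

*(ii) Let $\rho(x)\ge100r$ and let $A(x)$ exceed a suitable constant. Then either $|P_x''|\gtrsim A(x)\rho^{-3/2}$ throughout $B_x$, or $|P_x'''|\gtrsim A(x)\rho^{-5/2}$ throughout $B_x$. The first alternative holds if $\kappa=2$ and $B_x$ contains $0$ or $n$.*

For $0<\theta\le\theta_0:=1/(100r)$, the *$\theta$-grid* is obtained by repeatedly bisecting $[0,n]$ at nodes, as evenly as possible. A cell $J$ is left alone as soon as $|J|\le\max(1,\theta\min_J\rho)$. Since its parent failed this test,

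$$\theta\rho(t)/6\le|J|\le\max(1,\theta\rho(t))\qquad\text{for all nodes }t\in J. \tag{3}$$

### 2.3 A smooth approximation

Smoothing at one scale enlarges the residuals by a constant factor on intervals of about that length. Averaging over many scales makes this loss small. Put $L=\lceil1/\varepsilon\rceil$.

**Lemma 2** *Let $\rho(x)\ge100r$ and $\theta_l=\eta4^{-l}$ for some $\eta>0$. Suppose that $U_1,\dots,U_L$ satisfy, on $N_x$,*

$$|U_l-G|\lesssim(\theta_l\rho)^{1/2},\qquad|\Delta(U_l-P_x)|\lesssim(\theta_l\rho)^{-1/2}.$$

*Then their mean $\bar U$ satisfies $[Y-\bar U]_{N_x}\le1+C\varepsilon$.*

Let $x_0<x_1<\cdots$ be the $\theta$-grid. Let $\Pi_k$ be the polynomial of degree at most $r$ interpolating $G$ at $r+1$ consecutive grid points which include $x_k$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $[x_k,x_{k+1}]$ define

$$K_\theta(t)=\Pi_k(t)+\chi\Big(\frac{t-x_k}{x_{k+1}-x_k}\Big)\big(\Pi_{k+1}(t)-\Pi_k(t)\big).$$

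**Lemma 3** *If $\rho(x)\ge100r$, then at the nodes of $N_x$*

$$|K_\theta-G|\lesssim(\theta\rho)^{1/2},\qquad|\Delta^j(K_\theta-P_x)|\lesssim(\theta\rho)^{1/2-j}\quad(1\le j\le r+1).$$

### 2.4 Monotonicity constraints

The function $K_\theta$ is smooth but may have too many extreme values. A second approximation keeps the shape of $g$ and removes its spikes.

Choose signs $\tau_1,\dots,\tau_{n-1}\in\{-1,1\}$ with $M(g)$ changes and with $\tau_x\Delta g_x\ge0$. Put $\lambda(x)=(\theta\rho(x))^{1/2}$. Let $T_\theta$ be the partial sums of the minimiser of

$$\frac12\sum_{i=1}^n(u_i-g_i)^2+\sum_{x=1}^{n-1}\lambda(x)|\Delta u_x|\qquad\text{subject to }\tau_x\Delta u_x\ge0\text{ for all }x. \tag{4}$$

**Lemma 4** *Let $\theta\le\varepsilon^2/32$.*

*(i) $|T_\theta-G|\le7\lambda$ at every node.*

*(ii) If $\rho(x)\ge100r$ and $A(x)\le\theta^{-1/2}$, then $|\Delta(T_\theta-P_x)|\lesssim(\theta\rho)^{-1/2}$ on $N_x$.*

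### 2.5 An algorithm

We use the smooth approximation where the trend is strong, and a rounded version of the constrained one elsewhere.

There are four parameters $\eta_1,\Lambda,\eta_2,\eta_3$, chosen in this order. Each $\eta_i$ is sufficiently small, and $\Lambda$ is sufficiently large, given $r$, $\varepsilon$ and the earlier choices. We also fix three smooth functions on $\mathbb R$:

- $\Phi$ is convex, and $\Phi(t)=\max(t,0)$ for $|t|\ge1$.
- $\psi_1$ has values in $[-1,1]$. It equals $1$ on $[-5,5]$ and $-1$ outside $(-6,6)$.
- $\psi_2$ has values in $[-4,4]$. It equals $-4$ on $(-\infty,-1]$, $4$ on $[1,3]$ and $0$ on $[4,\infty)$.

**(I)** If $\mathcal F(1+\varepsilon)$ contains a constant vector, return it. Otherwise compute

$$K=\frac1L\sum_{l=1}^LK_{\eta_14^{-l}},\qquad T=\frac1L\sum_{l=1}^LT_{\eta_24^{-l}}.$$

**(II)** Call a node *steep* if $S\ge\Lambda$ there. Call a cell of the $\theta_0$-grid steep if all its nodes are. A *stretch* is a maximal union of at least two consecutive steep cells. A cell of a stretch is a *gate* if it is adjacent to a non-steep cell.

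In each gate choose a *window* $W=[z-8d,z+8d]$, with integers $z$ and $d\asymp\rho(z)$, on which $\delta^2K$ has one sign and $|\delta^2K|\gtrsim\Lambda\rho(z)^{-3/2}$. Section 5.4 shows that this is possible.

We describe the case in which $\delta^2K>0$ on $W$ and the rest of the stretch lies to the right. The other cases are obtained by changing all signs or reversing the direction. Put $\mu=\varepsilon\rho(z)^{1/2}$ and

$$K_i(t)=K(t)+\mu\psi_i\big((t-z)/d\big),\qquad i=1,2.$$

**(III)** On each window replace $T$ by $\max(T,K_1)$. Call the result $T^\sharp$.

**(IV)** Interpolate $T^\sharp$ linearly on the $\eta_3$-grid. The interpolant is a linear function plus a combination of hinges $\max(t-x_k,0)$. Let $\ell_k$ be one third of the length of the shorter cell adjacent to $x_k$, rounded down. If $\ell_k\ge1$, replace the hinge by $\ell_k\Phi((t-x_k)/\ell_k)$. Call the result $V$.

**(V)** Put $H=V$ outside the stretches, and $H=K$ on the stretches outside the gates. In a gate, put $H=V$ for $t\le z-d$, $H=K_2$ for $t\ge z+d$, and

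$$H=V+\mu\,\Phi\big((K_2-V)/\mu\big)\qquad\text{on }[z-3d,z+3d]. \tag{5}$$

These definitions will be seen to agree where they overlap. Return $h_i=H(i)-H(i-1)$.

**Lemma 5** *The output has the following properties.*

*(i) $[Y-H]_{[0,n]}\le1+C\varepsilon$.*

*(ii) $M(H)\le M(g)+2(\kappa-2)$.*

*(iii) If $\rho(x)\ge100r$, $1\le j\le r+1$ and $x+j\le n$, then $|\Delta^j(H-P_x)(x)|\le C_\varepsilon\rho(x)^{1/2-j}$.*

## 3 Examples showing sharpness

The limits on $s$ and the exponent in Theorem 1(iii) cannot be improved, and the factor $1+\varepsilon$ cannot be dropped.

**Theorem 2** *Fix $m\ge1$ and $p\in[1,\infty]$, and let $1\le\gamma=\gamma(n)=o(\sqrt n)$. The constants $c>0$ below do not depend on $n$.*

*(i) Fix $\Gamma\ge1$ and an integer $e\ge0$. Put $\kappa=2$ if $e\le1$ and $\kappa=3$ otherwise, and suppose $s>\kappa$. For all large $n$ there are data for which $\mathcal F(\gamma)$ contains a monotone vector and a vector $f$ with $R_{m,p}(f)\le1$, but every $h\in\mathcal F(\Gamma\gamma)$ with $M(h)\le e$ satisfies*

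$$R_{m,p}(h)\ge c\,(\sqrt n/\gamma)^{\frac{s-\kappa}{\kappa+1/2}}.$$

*(ii) For all large $n$ divisible by $4$ there are data for which $\mathcal F(\gamma)$ contains exactly one monotone vector $g$, and $R_{m,p}(g)\ge c\,n^sR_{m,p}(f)>0$ for some $f\in\mathcal F(\gamma)$.*

Part (ii) shows that exact minimal modality at an unchanged threshold can force a jump, even when very smooth adequate vectors exist.

## 4 Application to Gaussian regression

Let $y_i=f_i+\sigma z_i$, with independent standard normal $z_i$ and known $\sigma$. Fix $\alpha>0$. Call an estimator $\hat f$ *honest* if

$$\mathbb P_f\big(M(\hat f)>M(f)\big)\le n^{-\alpha}\qquad\text{for every }f\in\mathbb R^n.$$

The requirement covers all signals, smooth or not. Put $\gamma_n=\sigma\sqrt{(4+2\alpha)\log n}$. By a union bound, $f\in\mathcal F(\gamma_n)$ with probability at least $1-n^{-\alpha}$.

For rates of convergence the input $g$ need not be an exact minimiser of the modality. The jump-penalised least squares fit (Boysen et al., 2009) suffices, and dynamic programming finds it in $O(n^2)$ operations.

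**Lemma 6** *Let $g$ minimise $\|y-g\|_2^2+4\gamma^2\,\#\{i:\Delta g_i\ne0\}$. Then $g\in\mathcal F(3\gamma)$, and $M(g)\le M(f)$ for every $f\in\mathcal F(\gamma)$.*

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\mathcal H(\beta)$ be the set of vectors $f_i=\varphi(i/n)$ such that, on $[0,1]$,

$$|\varphi^{(j)}|\le1\quad(j\le k),\qquad|\varphi^{(k)}(t)-\varphi^{(k)}(t')|\le|t-t'|^{\beta-k}.$$

Define the uniform loss, the interior loss and the rate

$$D_2=\max_i|\hat f_i-f_i|,\qquad D_3=\max_{n/4\le i\le3n/4}|\hat f_i-f_i|,\qquad v_n(b)=\Big(\frac{\log n}n\Big)^{b/(2b+1)}.$$

**Theorem 3** *In this statement constants may depend on $r,\alpha,\beta,\sigma$, and $n$ is large.*

*(i) Take $g$ from Lemma 6 with $\gamma=\gamma_n$. Apply Theorem 1 with $\gamma=3\gamma_n$, $\varepsilon=1/3$ and $\kappa=2$. The resulting estimator $\hat f$ is honest and lies in $\mathcal F(4\gamma_n)$. For every $f$, with probability at least $1-n^{-\alpha}$, the following hold together:*

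- *$R_{m,p}(\hat f)\le CR_{m,p}(f)$ whenever $s\le2$;*
- *if $f\in\mathcal H(\beta)$, then $D_2\le Cv_n(\min(\beta,2))$ and $D_3\le Cv_n(\min(\beta,3))$;*
- *if $f\in\mathcal H(\beta)$ and $\beta\le r$, then $n^{-1}\|\hat f-f\|_2^2\le C\,v_n(\beta)^2\log n$.*

*(ii) For $j\in\{2,3\}$ and every $\beta>0$ there are signals $f=f^{(n)}\in\mathcal H(\beta)$ at which every honest estimator satisfies*

$$\mathbb P_f\big(D_j\ge c\,v_n(j)\big)\ge1-n^{-\alpha/4}.$$

For unrestricted estimators the minimax rate under either loss is $v_n(\beta)$ (Stone, 1982). The minimax rate of honest estimators under $D_j$ is therefore exactly $v_n(\min(\beta,j))$, and one estimator attains it for all $\beta$ and both losses. In mean squared error, honesty costs at most logarithmic factors at every prescribed order of smoothness.

## 5 Proofs

We use three standard facts.

**(P1)** If $Q$ is a polynomial of degree at most $r$ and $|B|\ge r$, then $|Q^{(j)}|\lesssim|B|^{1/2-j}[Q]_B$ for $j\ge1$, within distance $O(|B|)$ of $B$. This follows from Lagrange interpolation at nodes with spacing $\lfloor|B|/r\rfloor$.

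**(P2)** If $Q$ is such a polynomial, $I\subset B$ and $|I|\gtrsim|B|$, then on some subinterval of $I$ of length $\gtrsim|B|$ it has one sign and modulus $\gtrsim\max_B|Q|$. This follows from equivalence of norms and Markov's inequality.

**(P3)** Replacing a vector by its averages over consecutive blocks does not increase $M$. Indeed, given blocks with alternately high and low averages, pick a largest entry from each high block and a smallest entry from each low one.

### 5.1 Proof of Lemma 1

(i) If $\rho(x)$ or $\rho(x')$ is below $100r$, both values of $S$ are $\asymp1$. Otherwise $B=B_x\cap B_{x'}$ has length $\gtrsim\rho$ and at least $r$, and $[P_x-P_{x'}]_B\le4$. By (P1) and (P2), $1+A(x)\asymp1+A(x')$.

(ii) Write $\pi(t)=\sum p_jt^j$ as in (2), and put $N=\sum_{j<\nu}|p_j|$. The terms with $j\ge\nu$ contribute at most $1+N/10$ to $|\pi|$ and to $|\pi'|$ on $[0,1]$. Hence $N\gtrsim A(x)$ when $A(x)$ is large. There are three cases.

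- If $\nu=1$, then $|\pi|\ge0.9N-1$.
- If $\nu=2$ and $|p_1|<N/4$, then $|\pi|\ge0.4N-1$.
- If $\nu=2$ and $|p_1|\ge N/4$, then $|\pi'|\ge0.15N-1$. ∎

### 5.2 Proofs of Lemmas 2 and 3

For Lemma 2, fix $a<b$ in $N_x$. If $\theta_l\rho\le b-a$, replace the increment of $U_l$ over $[a,b]$ by that of $G$. The error is $O((\theta_l\rho)^{1/2})$. Otherwise replace it by that of $P_x$, with error $O((b-a)(\theta_l\rho)^{-1/2})$.

The errors form two geometric series with total $O(\sqrt{b-a})$. Since $[Y-G]_{N_x}$ and $[Y-P_x]_{N_x}$ are at most $1+\varepsilon$, we obtain $[Y-\bar U]_{N_x}\le1+\varepsilon+C/L$. ∎

For Lemma 3, put $\ell=\max(1,\theta\rho)$. By (3), the grid points which determine $K_\theta$ on $N_x$ lie in $B_x$ and have spacing $\asymp\ell$. The map $G\mapsto K_\theta$ is linear and reproduces polynomials of degree at most $r$. Near any given point, $K_\theta-P_x$ is therefore built from values of $G-P_x$ which differ by $O(\ell^{1/2})$.

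It follows that $|(K_\theta-P_x)^{(j)}|\lesssim\ell^{1/2-j}$ for $1\le j\le r+1$, which gives the second bound. It also follows that $|K_\theta-G|\lesssim\ell^{1/2}$. At a grid point $K_\theta=G$. Any other node lies in a cell of length at least $2$, and then $\ell\lesssim\theta\rho$. This gives the first bound. ∎

### 5.3 Proof of Lemma 4

Write $U=T_\theta$ and $E=U-G$. In the variables $u_1$ and $\Delta u_x$, the optimality conditions for (4) are

$$E(0)=E(n)=0,\qquad\tau_xE(x)\le\lambda(x),\quad\text{with equality if }\delta^2U(x)\ne0. \tag{6}$$

(i) By symmetry, suppose $E(x)>\lambda(x)$. Let $a<x<b$ be the nearest nodes at which $E\le\lambda$. By (6), at every node strictly between them $\tau=-1$ and $\delta^2U=0$. Thus on $[a,b]$ the function $U$ is linear, $G$ is concave and $E$ is convex.

Suppose $D:=x-a\le D':=b-x$, the other case being symmetric. On $[x-D,x+D]$, convexity gives

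$$E\le\lambda(a)+\frac{2D}{D'}\lambda(b)\le\sqrt{\theta(\rho+D)}+\frac{2D}{D'}\sqrt{\theta(\rho+D')}\le3\sqrt{\theta(\rho+D)}.$$

If $D\le4\rho$, this proves (i).

Suppose $D>4\rho$. Then $E$ is convex with values in $(0,4\sqrt{\theta D}]$ on $[x-D+1,x+D-1]$. Hence $|\Delta E|\le8\sqrt{\theta/D}\le4\sqrt{\theta/\rho}$ on $B=[x-\rho,x+\rho]$, and so $[E]_B\le4\sqrt{2\theta}\le\varepsilon$. The linear function $U$ now shows that every subinterval of $B$ is tame. Since $\rho<n$, this contradicts the definition of $\rho(x)$.

(ii) Put $\lambda=\lambda(x)$ and $v=P_x'(x)$. The assumption on $A(x)$ gives $|P_x'-v|\le1/\lambda$ on $B_x$. For $[a,b]\subset B_x$, therefore,

$$G(b)-G(a)-v(b-a)\le3\sqrt{b-a}+\frac{b-a}\lambda\le\frac\lambda2+\frac{6(b-a)}\lambda.$$

Suppose a slope of $U$ in $N_x$ exceeds $v+N/\lambda$, where $N>6$. Let $[a,b]$ be the maximal subinterval of $B_x$ around it on which all slopes do. Then

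$$E(b)-E(a)>(N-6)(b-a)/\lambda-\lambda/2.$$

If $[a,b]$ reaches an end of $B_x$ other than $0$ or $n$, then $b-a\ge\rho/8\ge\lambda^2/8$. This contradicts (i) when $N$ is a large absolute constant.

Otherwise (6) gives $E(a)=\lambda(a)$ unless $a=0$, and $E(b)=-\lambda(b)$ unless $b=n$. The two exceptions cannot occur together, since $|B_x|<n$. Hence $E(b)-E(a)<-\lambda/2$, again a contradiction.

The lower bound on the slopes is symmetric. ∎

### 5.4 Proof of Lemma 5

If step (I) returns a constant, then (i) and (ii) are clear and (iii) follows from (P1). Assume that it does not.

**The function $K$ and the windows.** Choose $\eta_1$ small. By Lemmas 2 and 3, for $\rho(x)\ge100r$,

$$|K(x)-G(x)|\le\tfrac\varepsilon{10}\rho^{1/2},\qquad[Y-K]_{N_x}\le1+C\varepsilon,\qquad|\Delta^j(K-P_x)|\le C_1\rho^{1/2-j}\ \text{ on }N_x. \tag{7}$$

Here $1\le j\le r+1$ and $C_1=C_1(r,\varepsilon)$. Now take $\Lambda\ge100r$ large compared with $C_1$.

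A gate has length $\asymp\rho$. Apply (P2) to $P_x''$ for a node $x$ of the gate. Together with (7), this provides a window. The second differences of $K_i-K$ are $O(\rho^{-3/2})$, so $K_1$ and $K_2$ are strictly convex on $W$. Also $[K_i-K]_W\lesssim\varepsilon$.

Call $[a,b]$ *short* if $b-a\le c_1\rho(a)$. Here $c_1=c_1(r)\le1/16$ is so small that a short interval which meets a window has length at most the $d$ of that window.

**The functions $T$ and $T^\sharp$.** Call a node *moderate* if it lies in a gate or in no stretch. Its cell in the $\theta_0$-grid, or an adjacent one, contains a non-steep node. By Lemma 1(i), $S\le C_0\Lambda$ at moderate nodes, with $C_0=C_0(r)\ge1$. So a moderate node $x$ is of one of two kinds:

- (a) $\rho(x)\le C_0\Lambda$;
- (b) $\rho(x)>C_0\Lambda$ and $A(x)\le C_0\Lambda$.

Choose $\eta_2\le(C_0\Lambda)^{-2}$ small. By Lemma 4(i), $|T-G|\le\frac\varepsilon{10}\rho^{1/2}$ everywhere, and in case (a) $|T-G|\le\varepsilon$ on $N_x$. In case (b), Lemmas 4 and 2 apply. In both cases

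$$[Y-T]_{N_x}\le1+C\varepsilon.$$

On a window $|T-K|\le\mu/4$. Hence $T^\sharp=K_1$ for $|t-z|\le5d$, while $T^\sharp=T>K_1$ for $6d\le|t-z|\le8d$. Moreover $|T^\sharp-K|\le\mu$ on $W$.

On a short interval, either $T^\sharp=T$ throughout or $Y-T^\sharp=\min(Y-T,Y-K_1)$ throughout. The seminorm of a minimum of two functions is at most the larger of their seminorms. So $[Y-T^\sharp]_{[a,b]}\le1+C\varepsilon$ on every short interval with $a$ moderate.

**The function $V$.** In case (a), for small $\eta_3$, all cells meeting $N_x$ have length one. Thus $V=T^\sharp$ there.

In case (b), Lemma 4(ii) and (7) give

$$|\Delta T^\sharp-P_x'(x)|\le C_2\rho^{-1/2}\quad\text{on }N_x,$$

where $C_2=C_2(r,\varepsilon)$ does not depend on $\eta_3$. The slopes of $V$ on $N_x'$ are averages of these slopes and obey the same bound. Cells of length one cause no error, so $|V-T^\sharp|\lesssim C_2\eta_3\rho^{1/2}$ on $N_x'$. These bounds on slopes and values give $[V-T^\sharp]_{N_x'}\lesssim C_2\eta_3^{1/2}$.

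For small $\eta_3$ we therefore have, at all moderate $x$,

$$|V(x)-T^\sharp(x)|\le\tfrac\varepsilon{10}\rho^{1/2},\qquad[V-T^\sharp]_{N_x'}\le\varepsilon. \tag{8}$$

In case (b) the hinges near $x$ have coefficients $O(C_2\rho^{-1/2})$. For $2\le j\le r+1$, their $j$-th differences after step (IV) are $O(\max(1,\ell_k)^{1-j})$, and boundedly many are non-zero at a given node. Also $\max(1,\ell_k)\gtrsim\eta_3\rho$ and $|\Delta^jP_x|\lesssim A(x)\rho^{1/2-j}$. Hence

$$|\Delta^j(V-P_x)|\le C_\varepsilon\rho^{1/2-j}\quad\text{on }N_x',\qquad1\le j\le r+1. \tag{9}$$

**Proof of (i).** By (8), $|V-K|\le2\mu$ on $W$. So (5) equals $V$ on $[z-3d,z-d]$ and $K_2$ on $[z+d,z+3d]$. Also $K_2=K$ beyond $z+4d$. Thus $H$ is well defined, and on each short interval it is given by a single one of the formulas $V$, $K$, $K_2$ and (5).

The map

$$(v,k)\mapsto v+\mu\Phi((k-v)/\mu) \tag{10}$$

is convex. Its partial derivatives are non-negative and sum to one. Every increment of (5) therefore lies between the corresponding increments of $V$ and $K_2$. Since $V$ is used only at moderate nodes, $[Y-H]_{[a,b]}\le1+C\varepsilon$ on all short intervals.

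We also have $|H-G|\lesssim\varepsilon\rho^{1/2}$ at every node. If $[a,b]$ is not short, then $\rho(a)$ and $\rho(b)$ are $O(b-a)$. The increments of $H$ and $G$ over $[a,b]$ then differ by $O(\varepsilon\sqrt{b-a})$. This proves (i).

**Proof of (iii).** If $\rho(x)\le C_\varepsilon$, the claim follows from $[H-P_x]_{B_x}\lesssim1$. We may therefore assume that $[x,x+j]$ is short and that $x$ is not of kind (a). For the formulas $V$, $K$ and $K_2$, use (7) and (9).

For (5), put $w=(K_2-V)/\mu$. Its $i$-th differences are at most $C_\varepsilon\rho^{-i}$ in modulus for $1\le i\le j$. By Newton's formula, the polynomial interpolating $w$ at $x,\dots,x+j$ has derivatives of the same orders of magnitude on $[x,x+j]$. The chain rule gives $|\Delta^j\Phi(w)(x)|\le C_\varepsilon\rho^{-j}$, as required.

**Proof of (ii).** We follow the modality through the steps of the algorithm.

*Step (I).* All the $T_\theta$ obey the same constraints in (4), and so does their mean. Hence $M(T)\le M(g)$.

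*Step (III).* Consider one window. Let $U$ and $Z$ be the function before and after the replacement, and let $\mathcal C=\{t\in W:K_1(t)\ge U(t)\}$. On $\mathcal C$ we have $\delta^2Z\ge\delta^2K_1>0$. Off $\mathcal C$ we have $\delta^2Z\ge\delta^2U$.

Take a sequence of nodes at which $\delta^2Z$ has strictly alternating signs. Its negative members lie outside $\mathcal C$ and are also negative for $\delta^2U$. Let $t$ be a positive member, with neighbours $a<t<b$ in the sequence. If a neighbour is missing, use $0$ or $n$.

Suppose $\delta^2U\le0$ on $(a,b)$. Then $U-K_1$ is concave on $[a,b]\cap W$ and positive at both ends of this set, if it is non-empty. So $Z=U$ on $[a,b]$, contradicting $\delta^2Z(t)>0$. Hence $\delta^2U$ is positive somewhere in $(a,b)$. This shows $M(Z)\le M(U)$, and so $M(T^\sharp)\le M(T)$.

*Step (IV).* By (P3), interpolation does not increase $M$. The second differences of the rounded hinges are non-negative and have disjoint supports. Hence $M(V)\le M(T^\sharp)$.

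*Step (V).* For each stretch, let $\Sigma$ be the set of nodes from the point $z-3d$ of its left gate to the corresponding point of its right gate. If a gate is missing, use node $1$ or $n-1$. Outside these sets, $\delta^2H=\delta^2V$.

The function $V$ is convex on $[z-4d,z+4d]$, because $T^\sharp=K_1$ on $[z-5d,z+5d]$. By the properties of (10), $\delta^2H\ge0$ on $W\cap\Sigma$. Thus everywhere on $\Sigma$, $\delta^2H$ is either zero or has the sign of $\delta^2K$.

A *run* is a maximal interval of nodes in $\Sigma$ on which $\delta^2K$ has one strict sign. It is *exceptional* if $\kappa=3$ and it contains $1$ or $n-1$.

*Claim: every non-exceptional run contains a node at which $\delta^2V$ has the sign of the run.*

We first show that the run contains an interval $I\subset N_x'$ of length $\gtrsim\rho(x)$, for some steep $x$. This is clear if the run meets a window or equals $\Sigma$.

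Otherwise the run has an end point $x$ whose outer neighbour belongs to $\Sigma$. Then $\delta^2K$ is not of one strict sign on $N_x'$, so by (7) the first alternative of Lemma 1(ii) fails. The second alternative and (7) make $\delta^2K$ strictly monotone on $N_x'$. The run therefore extends from $x$ to the end of $N_x'$, unless it first reaches $1$ or $n-1$. For $\kappa=3$ that would make it exceptional. For $\kappa=2$ it would put $0$ or $n$ in $B_x$ and force the first alternative. So $I$ exists.

By (P2), $I$ contains an interval $[t-\ell,t+\ell]$ with $\ell\gtrsim\rho$ on which $P_x''$ has one sign and $|P_x''|\gtrsim A(x)\rho^{-3/2}$. By (7), this is the sign of the run.

On $N_x$ we have $|T^\sharp-P_x|\lesssim\rho^{1/2}$. The operation in step (IV) is linear, local and bounded in the maximum norm. At the nodes it changes $P_x$ by $O((\eta_3\rho)^2\max_{B_x}|P_x''|)$. Hence

$$|V-P_x|\lesssim\big(1+\eta_3^2A(x)\big)\rho^{1/2}\quad\text{on }N_x'.$$

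The quantity $P_x(t+\ell)-2P_x(t)+P_x(t-\ell)$ has the sign of the run and modulus $\gtrsim A(x)\rho^{1/2}$. For large $\Lambda$ and small $\eta_3$, the same expression in $V$ has the same sign. It is a positive combination of values of $\delta^2V$ in the run, which proves the claim.

Finally, take a strictly alternating sequence for $\delta^2H$. Its members in the sets $\Sigma$ lie in distinct runs. Discard those in exceptional runs, which can only be the first and the last member. Move the other members lying in runs to the nodes given by the claim. The result is a strictly alternating sequence for $\delta^2V$, so $M(H)\le M(V)+2(\kappa-2)$. ∎

### 5.5 Proof of Theorem 1

Parts (i) and (ii) follow from Lemma 5. Fix $f\in\mathcal F(1)$, and note that $\|h-f\|_\infty\le\|h-f\|_*\lesssim1$.

**Reduction of (iii) to the bandwidth.** If $h$ is constant there is nothing to prove. Otherwise no constant vector lies in $\mathcal F(1+\varepsilon)$, and so

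$$R_{m,p}(f)\ge\|\Delta f\|_1\ge\varepsilon n^{-1/2}. \tag{11}$$

For $B=[a,b]$, let $\omega_m(B)$ be the sum of those $|\Delta^mf_i|$ which involve only $f_{a+1},\dots,f_b$. Let $q$ be the polynomial of least degree interpolating the first $\min(m,|B|)$ of these values. Let $Q$ be a polynomial with $Q(i)-Q(i-1)=q(i)$. The discrete Taylor formula gives

$$\deg Q\le m,\qquad[F-Q]_B\lesssim|B|^{m-1/2}\omega_m(B). \tag{12}$$

Let $\rho(x)\ge100r$ and take $B=B_x$. Since $\Delta^{m+1}Q=0$, Lemma 5(iii) and (P1), applied to $P_x-Q$, give

$$|\Delta^mh_{x+1}|\le C_\varepsilon\rho(x)^{-m-1/2}+C\rho(x)^{-1}\omega_m(B_x).$$

If $\rho(x)<100r$, then $|\Delta^m(h-f)_{x+1}|\lesssim\rho(x)^{-m-1/2}$.

The kernel $\rho(x)^{-1}1\{t\in B_x\}$ has bounded row and column sums, so it is bounded on every $\ell^p$. Hence

$$\|\Delta^mh\|_p\le C\|\Delta^mf\|_p+C_\varepsilon\|\rho^{-m-1/2}\|_p. \tag{13}$$

For $I=[a,b]$ put $I^*=[a-50|I|,b+50|I|]$. Go through the wild intervals in order of increasing length, and select $I$ if $I^*$ misses all the enlarged intervals selected before. Call the selected intervals $I_k$, and now let $\ell_k$ denote their lengths.

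Every wild interval $I$ lies within distance $100|I|$ of some $I_k$ with $\ell_k\le|I|$. Therefore

$$\rho(x)\gtrsim\min\Big\{n,\ \min_k\big(\ell_k+\operatorname{dist}(x,I_k)\big)\Big\}.$$

Summing over $x$ gives

$$\|\rho^{-m-1/2}\|_p\lesssim n^{-s-1/2}+\big\|(\ell_k^{-s-1/2})_k\big\|_p. \tag{14}$$

**The case $m\le\kappa$.** Every polynomial of degree at most $\kappa$ satisfies (2). As $I_k$ is wild, the polynomial in (12) must have $[F-Q]_{I_k}>\varepsilon$. Thus

$$\ell_k^{-s-1/2}\le C_\varepsilon\ell_k^{1/p-1}\omega_m(I_k).$$

The $I_k$ are disjoint, so Hölder's inequality gives

$$\big\|(\ell_k^{-s-1/2})_k\big\|_p\le C_\varepsilon\|\Delta^mf\|_p. \tag{15}$$

**The case $m\ge\kappa+1$.** We first prove

$$\sum_k\ell_k^{-\kappa-1/2}\le C_\varepsilon\big(\|\Delta^{\kappa+1}f\|_1+\|\Delta^\kappa f\|_\infty\big). \tag{16}$$

Use (12) on $I_k=[a,b]$ with order $\kappa+1$. If $[F-Q]_{I_k}>\varepsilon$, then $\ell_k^{-\kappa-1/2}\le C_\varepsilon\omega_{\kappa+1}(I_k)$. The sum of these terms is bounded as required.

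For the other $k$, the polynomial $Q$ violates (2). It therefore has degree exactly $\kappa+1$, and $\nu=\kappa-1$. Put $\xi_k=Q^{(\kappa+1)}=\Delta^\kappa f_{a+1}$. The violation reads

$$\ell_k^{\kappa+1/2}|\xi_k|>1+\frac1{10}\sum_{j<\nu}|p_j|. \tag{17}$$

It remains to bound $\sum|\xi_k|$. At most two of the disjoint intervals $I_k^*$ contain $0$ or $n$, and each of them contributes at most $\|\Delta^\kappa f\|_\infty$. For $\kappa=2$ there are no others, since $\nu=1$.

Let $\kappa=3$ and $I_k^*\subset[0,n]$. By (17), $|Q'''(a)|\le10\ell_k|\xi_k|$, and so

$$|\Delta^2f_{a+1}|=|Q'''(a+3/2)|\le11\ell_k|\xi_k|.$$

The $k$ with $\omega_4(I_k^*)\ge|\xi_k|/2$ contribute at most $2\|\Delta^4f\|_1$ in total. For each remaining $k$, the difference $\Delta^3f$ has the sign of $\xi_k$ and modulus at least $|\xi_k|/2$ throughout $I_k^*$. By the last display, $\Delta^2f$ then takes both signs in $I_k^*$.

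Order these remaining intervals from left to right. Let $J_k$ be the convex hull of $I_k^*$ and its successor. The sequence $\Delta^2f$ cannot be strictly monotone on $J_k$, so $\xi_k\Delta^3f\le0$ somewhere in $J_k$. Hence $|\xi_k|\le\omega_4(J_k)$. Each point lies in at most two of the $J_k$, and the last interval contributes at most $\|\Delta^3f\|_\infty$. This proves (16).

Put $R=R_{m,p}(f)$. The right side of (16) is at most $C_\varepsilon n^{-\kappa}R_{\kappa+1,1}(f)\le C_\varepsilon n^{-\kappa}R$. Since $(s+\frac12)p\ge\kappa+\frac12$,

$$n^s\big\|(\ell_k^{-s-1/2})_k\big\|_p\le n^s\Big(\sum_k\ell_k^{-\kappa-1/2}\Big)^{\frac{s+1/2}{\kappa+1/2}}\le C_\varepsilon R\,(\sqrt nR)^{\frac{s-\kappa}{\kappa+1/2}}. \tag{18}$$

The exponent vanishes for $(m,p)=(\kappa+1,1)$.

Now combine (13) and (14) with (15) or (18), for each order from $1$ to $m$. By (11), the term $n^{-1/2}$ and the lower orders are absorbed. This proves (iii).

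**Proof of (iv).** Lemma 5(iii) and (P1) have the following consequence. Suppose $\rho(x)\ge\ell\ge100r$, and a polynomial $Q$ of degree at most $r$ satisfies $[Y-Q]\le2$ on the nodes within distance $\ell/4$ of $x$. Then

$$|\Delta(H-Q)(x)|\le C_\varepsilon\ell^{-1/2}. \tag{19}$$

Let $q$ be the piecewise polynomial in the statement. Subdivide its pieces greedily until each is a single index or carries $\ell^2$ norm at most $\varepsilon$ of $f-q$. The number of pieces is then $N\le k+2\varepsilon^{-2}\|f-q\|_2^2$. On each piece, let $Q$ be the polynomial of partial sums of $q$.

Let $\mathcal Z$ consist of the end nodes of the pieces and the real parts of the zeros of those $Q''$ which do not vanish identically. Then $|\mathcal Z|\lesssim N$. Put $D=D(x)=\operatorname{dist}(x,\mathcal Z)$.

Let $B=[a,b]\subset[x-cD,x+cD]$ with $c$ small. Then $B$ lies inside one piece, and $[Y-Q]_B\le1+\varepsilon$. Unless $Q''\equiv0$,

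$$Q''(a+|B|t)=Q''(a)\prod_\zeta\Big(1+\frac{|B|t}{a-\zeta}\Big),\qquad\frac{|B|}{|a-\zeta|}\le4c,$$

where $\zeta$ runs over the zeros of $Q''$. So (2) holds, and $B$ is tame. Hence $\rho(x)\ge cD(x)$.

By (19), $|h_{x+1}-q_{x+1}|^2\le C_\varepsilon/D(x)$ whenever $cD(x)\ge100r$. These terms sum to at most $C_\varepsilon N\log n$. At the $O(N)$ other indices, $|h-f|\lesssim1$. This proves (iv). ∎

### 5.6 Proof of Theorem 2

Constants may now depend on all the fixed parameters.

(i) Fix distinct points $s_0,\dots,s_e\in(1/3,2/3)$. For small $w>0$ define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\begin{cases}c_0\,(t-2w)(1-2w-t)&\text{if }\kappa=2,\\ c_0\prod_{j=0}^e\big((t-s_j)^2-w^2\big)&\text{if }\kappa=3.\end{cases} \tag{20}$$

Put $f_i=\varphi(i/n)$, with $c_0>0$ so small that $R_{m,p}(f)\le1$.

The running maximum $g_i=\max_{j\le i}f_j$ is monotone. When $nw\ge1$, it differs from $f$ at $O(nw)$ indices, and there by $O(w^\kappa)$. Choose

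$$w=c_2(\gamma/\sqrt n)^{1/(\kappa+1/2)},$$

with $c_2$ so small that $\|f-g\|_2\le\gamma$. Then $w\to0$ and $nw\to\infty$. Take $y=f$, so that $f,g\in\mathcal F(\gamma)$.

There are at least $e+2$ disjoint intervals of length $w$ on which $\varphi'$ has alternating signs and modulus $\gtrsim w^{\kappa-1}$. For $\kappa=3$ they can be chosen inside $[1/4,3/4]$. If $M(h)\le e$, then on one of them $\Delta h$ never has the strict sign of $\varphi'$. On that interval the differences of $u=f-h$ have one sign, and

$$|\Delta u|\gtrsim w^{\kappa-1}/n,\qquad\text{hence}\qquad\max|u|\gtrsim w^\kappa. \tag{21}$$

Apply the discrete Taylor formula, (12) and (P1) to $u$ on an interval of length $\ell$, taking $r\ge m$. For $r\le\ell\le n$ this gives

$$\|\Delta u\|_\infty\lesssim\ell^{-3/2}\|u\|_*+\ell^{s-1}\|\Delta^mu\|_p.$$

If $h\in\mathcal F(\Gamma\gamma)$, then $\|u\|_*\le\Gamma\gamma$. With $\ell=\lceil Nnw\rceil$, the first term on the right is $O(N^{-3/2}w^{\kappa-1}/n)$. For a large constant $N$, (21) therefore gives $n^s\|\Delta^mu\|_p\gtrsim w^{\kappa-s}$. Since $R_{m,p}(h)\ge R_{m,p}(u)-1$, the claim follows.

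(ii) Put $a=2\gamma/\sqrt n$. Let $y$ take the values $a,-a,2a,0$ on the four quarters of the index set, and let $g$ take the values $0,0,a,a$. The sum of $y-g$ over $\ell$ consecutive indices has modulus at most $a\min(\ell,n/4)\le\gamma\sqrt\ell$. So $g\in\mathcal F(\gamma)$.

The four quarter means of any member of $\mathcal F(\gamma)$ are respectively $\ge0$, $\le0$, $\ge a$ and $\le a$. A monotone member must therefore be non-decreasing, and then it must equal $g$. The jump of $g$ gives $R_{m,p}(g)\ge an^s$.

Let $f$ be a moving average of $y$, extended constantly at both ends, with a smooth non-negative kernel of width $\eta n$. For a small absolute constant $\eta$,

$$\|y-f\|_2\le Ca\sqrt{\eta n}\le\gamma,\qquad0<R_{m,p}(f)\lesssim a.\qquad∎$$

### 5.7 Proof of Lemma 6

Add to $g$, on an interval $I$, the mean residual over $I$. This creates at most two jumps and lowers the sum of squares by $|I|^{-1}\big(\sum_I(y_i-g_i)\big)^2$. Hence $\|y-g\|_*^2\le8\gamma^2$.

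On each maximal block of constancy, $g$ equals the mean of $y$. Consider adjacent blocks of sizes $a$ and $b$ whose means differ by $d$. Merging them cannot lower the objective, so $d^2ab/(a+b)\ge4\gamma^2$. Thus $|d|>\gamma(a^{-1/2}+b^{-1/2})$.

The means of any $f\in\mathcal F(\gamma)$ over the two blocks are therefore ordered in the same way as those of $y$. By (P3), $M(g)\le M(f)$. ∎

### 5.8 Proof of Theorem 3

(i) Work on the event $f\in\mathcal F(\gamma_n)$. Honesty and the roughness bound follow from Lemma 6 and Theorem 1.

For the squared error, take a piecewise Taylor approximation $q$ on $k$ intervals of nearly equal length, so that $\|f-q\|_2^2\lesssim nk^{-2\beta}$. Then apply Theorem 1(iv) with $k\asymp(n/\log n)^{1/(2\beta+1)}$.

For $D_j$, put $b=\min(\beta,j)$ and $\ell=c\,n(\log n/n)^{1/(2b+1)}$. On an interval of length at most $\ell$, the Taylor polynomial $q$ of degree $\lceil b\rceil-1\le j-1$ satisfies $|f-q|\le(\ell/n)^b$. Moreover $\ell^{1/2}(\ell/n)^b/\gamma_n$ is as small as we like when $c$ is small. The partial sums of $q$ have degree at most $j$.

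For $j=2$, all intervals of length at most $\ell$ are therefore tame. For $j=3$, those which contain neither $0$ nor $n$ are tame. Since $\ell=o(n)$, in both cases $\rho\ge\ell$ at the nodes relevant to $D_j$. Undoing the scaling in (19) gives

$$D_j\lesssim\gamma_n\ell^{-1/2}+(\ell/n)^b\lesssim v_n(b).$$

(ii) Use (20) with $\kappa=j$, $e=0$ and $\gamma=\sigma\sqrt{(\alpha/2)\log n}$. Choose $c_0$ so small that $f\in\mathcal H(\beta)$. As before, there is a monotone $g$ with $\|f-g\|_2\le\gamma$.

Let $\mathcal E$ be the event $M(\hat f)>0$. Honesty gives $\mathbb P_g(\mathcal E)\le n^{-\alpha}$. By the Cauchy–Schwarz inequality applied to the likelihood ratio,

$$\mathbb P_f(\mathcal E)\le\mathbb P_g(\mathcal E)^{1/2}\exp\big(\|f-g\|_2^2/(2\sigma^2)\big)\le n^{-\alpha/4}.$$

Outside $\mathcal E$, (21) applies with $h=\hat f$, because its derivation did not use adequacy. It gives $D_j\gtrsim w^j\asymp v_n(j)$. ∎

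## 6 Conclusions

Adequacy, minimal modality and smoothness can be had together, for all data, at the cost of a factor $1+\varepsilon$ in the threshold and a constant factor in the roughness. This holds exactly for $m-1/p\le2$, and exactly for $m-1/p\le3$ if two additional extreme values are tolerated. The same two numbers limit the uniform accuracy, on the whole interval and in its interior, of every estimator which does not overstate modality.

The results concern equally spaced designs and Sobolev norms of integer order. The constant in Theorem 1 is large for small $\varepsilon$, and we make no claim about the numerical performance of the construction. We have not determined whether the logarithm in Theorem 1(iv) is needed.

## References

Beatson, R. K. and Leviatan, D. (1983). On comonotone approximation. *Canadian Mathematical Bulletin*, 26:220–224.

Boysen, L., Kempe, A., Liebscher, V., Munk, A., and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics*, 37:157–183.

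Cheng, M.-Y. and Hall, P. (1999). Mode testing in difficult cases. *Annals of Statistics*, 27:1294–1315.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Annals of Statistics*, 29:1–65.

Davies, P. L., Kovac, A., and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16:1390–1420.

Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41:613–627.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electronic Journal of Statistics*, 3:41–75.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6:135–170.

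Grasmair, M., Li, H., and Munk, A. (2018). Variational multiscale nonparametric regression: smooth functions. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54:1058–1097.

Kopotun, K., Leviatan, D., and Prymak, A. V. (2008). Constrained spline smoothing. *SIAM Journal on Numerical Analysis*, 46:1985–1997.

Kovac, A. (2007). Smooth functions and local extreme values. *Computational Statistics and Data Analysis*, 51:5155–5171.

Kovac, A. and Meise, M. (2006). Minimizing total variation under multiresolution constraints. Technical Report, University of Bristol.

Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 25:929–947.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Annals of Statistics*, 19:741–759.

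Riedel, K. S. (1997). Piecewise convex function estimation: pilot estimators. *Annals of Statistics*, 25:2592–2606.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.
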